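# Near neighbor search in Wasserstein space

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately a decision tree of polynomial size can search a collection of point clouds in the Wasserstein distance $W_p$, $1<p\le2$. For $n$ clouds of $s$ points in $\mathbb R^d$ we construct a near neighbor data structure with approximation factor $O((\log\log s)^{1/p})$. Up to factors polynomial in the size of one cloud, its space is $n^{1+\varepsilon}$ and its query time is polylogarithmic in $n$. For $W_2$ the factor is $O(\sqrt{\log\log s})$ in every dimension. We then prove a matching lower bound for randomized decision trees, which holds already in $\mathbb R^3$. The upper bound uses local codes around a reference cloud, and a relaxed transport cost under which these codes are stable to order $W_p^p$. The lower bound uses a metric defined by agreement on linear subspaces.

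## 1 Introduction

### 1.1 Motivation

**Searching among point clouds.** Documents, images and shapes are often represented as clouds of feature vectors, $\mu=\{x_1,\dots,x_s\}$ and $\nu=\{y_1,\dots,y_s\}$, and compared by
$$W_p(\mu,\nu)=\min_{\pi\in S_s}\Big(\frac1s\sum_{j=1}^s|x_j-y_{\pi(j)}|^p\Big)^{1/p}.$$
Retrieval and nearest neighbor classification [7, 19] then require finding, among $n$ stored clouds, one that is close to a query. The basic question is which approximation factor is compatible with polynomial space and with a query time that is polynomial in $s$ and $d$ but far below $n$.

**Embeddings and linearization.** For $p=1$, tree embeddings give the factor $O(\log^2s)$ [3], and data-dependent hashing improves it to $\tilde O(\log s)$ [16]. Much less is known for $p>1$. Andoni, Naor and Neiman showed that $W_p$ over $\mathbb R^3$ contains the $1/p$-th power of every finite metric, up to arbitrarily small distortion. This rules out Euclidean embeddings with constant distortion, and it also obstructs sketching [4, 5].

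The comparison $W_1\le W_p\le s^{1-1/p}W_1$ together with [16] gives the factor $\tilde O(s^{1-1/p})$. We know of no published factor for $p>1$ that is subpolynomial in $s$. Linearized optimal transport [24] represents a cloud by its displacement from a reference. However, a small change of the cloud can change the optimal displacement entirely, so this representation does not by itself give a worst-case guarantee.

**Decision trees.** Indyk's decision tree for $\ell_\infty^d$ achieves the factor $O(\log\log d)$ [15]. Andoni, Croitoru and Pătraşcu proved that this is optimal for deterministic trees [2]. Randomized lower bounds based on robust expansion were developed in [23] and applied to $\ell_\infty$ and $W_1$ in [17]. We seek matching upper and lower bounds of this kind for Wasserstein space.

### 1.2 Outline and contribution

For $1<p\le2$ and $d\ge3$ we show that the best approximation factor of polynomial-size decision trees with sublinear query cost is
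$$\Theta\big((\log\log s)^{1/p}\big).$$
The upper bound is Theorem 3.2, which also gives a polynomial-time implementation in near-linear space. The lower bound is Theorem 4.4.

Section 2 encodes the clouds near a reference cloud as probability vectors on displacements. The central estimate is the exchange inequality of Proposition 2.2, whose error term has order $W_p^p$. It is the source of the exponent $1/p$. The cost for which it holds is a weak transport cost in the sense of [12], defined by a sup-convolution as in [20].

Section 3 constructs the tree. Each node holds a posterior distribution on the data. The query either sends a sample of its code, which on average raises the log-posterior of its neighbor, or it halves the diameter of the set of candidates. Only $O(\log\log s)$ levels of regularization are needed to guarantee that one of these moves is available.

Several ingredients have precedents. Shrinking a search radius through local maps comes from [8, 18], and data-dependent search in general spaces was studied in [6]. Geometrically growing information thresholds appear in [15]. Regularizing by entropy relative to an average code is related to [9, 11].

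Section 4 proves the lower bound. It combines the subspace agreement metric with a robust expansion argument in the manner of [23] and a variant of the embedding of [5]. Section 5 gives two further consequences.

### 1.3 Notation and setting

- Throughout, $p\in(1,2]$ is fixed and $s\ge16$. Constants $C$ may depend on $p$. Logarithms are natural unless a base is shown.
- A *cloud* is a multiset of $s$ points of $\mathbb Z^d$, identified with its uniform measure. All coordinates, and the rational threshold $\delta$ below, have at most $b$ bits.
- We write $\mathrm{KL}$ for relative entropy and $\operatorname{avg}$ for an average over indices.
- The symbol $\mathrm{poly}$ stands for a polynomial in $s,d,b,\log n$ that depends only on $p$ and $\varepsilon$.
- Time and space are counted on a real RAM with elementary functions and uniform random numbers.

In the *$\kappa$-approximate near neighbor problem* we preprocess a list $\mathcal P$ of $n$ clouds and a threshold $\delta>0$. For each fixed query $\nu$ with $W_p(\nu,\mu^*)\le\delta$ for some $\mu^*\in\mathcal P$, we must return, with probability at least $2/3$, a member of $\mathcal P$ within distance $\kappa\delta$ of $\nu$. Approximate nearest neighbor search reduces to this problem [14].

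**Definition 1.1 (Decision-tree scheme).** A scheme fixes, independently of the data, a rule that interprets each nonempty bit string as a yes/no test on queries. To each data set it assigns a binary tree. Internal nodes are labeled by bit strings, and leaves by indices of data points. The query follows the tests to a leaf.

The *size* is the number of nodes. The *cost* is the largest total length of the labels on a path from the root to a leaf. The rule and the tree may depend on shared randomness, which is not counted. No computational restriction is imposed.

We use the following sampling device of Li and El Gamal [22], with the rank estimate of [21]. Appendix A contains a proof.

**Proposition 1.2 (Exponential clocks).** *Let $P,Q$ be probability vectors on a finite set, with $Q>0$. Let $Z_a$ be independent standard exponential variables, and rank the elements by increasing $Z_a/Q(a)$. Then $\hat a=\arg\min_aZ_a/P(a)$ has law $P$, and*
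$$\mathbb E\log\operatorname{rank}(\hat a)\le \mathrm{KL}(P\|Q)+\log2 .$$

## 2 Local codes in Wasserstein space

### 2.1 A relaxed transport cost

For $t\in(0,\infty]$ let $h_t(v)=\min\{|v|^2,t^2\}$. If $p=2$, let $\omega$ be the unit mass at $t=\infty$. If $p<2$, let $\omega$ give mass $4\cdot2^{j(p-2)}$ to $t=2^j$ for each $j\in\mathbb Z$. For a constant $C_p\ge1$,
$$|v|^p\le\int h_t(v)\,d\omega(t)\le C_p|v|^p. \tag{2.1}$$
For $p<2$, the lower bound comes from the term with $2^j\le|v|<2^{j+1}$, and the upper bound from two geometric series.

**Definition 2.1 (Relaxed cost).** For a point $y$ and finitely supported probability measures $\pi,\mu,\lambda$ on a Euclidean space, set
$$c_t(y,\pi)=\sup_w\Big\{\int h_t(z-w)\,d\pi(z)-2|w-y|^2\Big\},\qquad c=\int c_t\,d\omega(t),$$
$$T(\mu,\lambda)=\min\Big\{\sum_y\mu(y)\,c(y,\pi_y)\ :\ \sum_y\mu(y)\pi_y=\lambda\Big\},$$
where the $\pi_y$ are probability measures.

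**Proposition 2.2 (Exchange inequality).** *The function $T(\mu,\cdot)$ is convex, and $W_p^p\le T\le2C_pW_p^p$. Moreover, with $\bar\lambda=(\lambda+\lambda')/2$,*
$$T(\mu,\bar\lambda)+T(\nu,\bar\lambda)\le T(\mu,\lambda)+T(\nu,\lambda')+2C_pW_p^p(\mu,\nu). \tag{2.2}$$

*Proof.* Each $c_t(y,\cdot)$ is a supremum of affine functions. Hence $c(y,\cdot)$ is convex and lower semicontinuous, the minimum defining $T$ is attained, and $T(\mu,\cdot)$ is convex.

Put $f_\pi(w)=\int h_t(z-w)\,d\pi(z)$. The choice $w=y$ and the inequality $h_t(z-w)\le2h_t(z-y)+2|w-y|^2$ give
$$f_\pi(y)\le c_t(y,\pi)\le2f_\pi(y).$$
With (2.1), this proves the comparison with $W_p^p$.

We claim that, for $\bar\pi=(\pi+\pi')/2$,
$$c_t(y,\bar\pi)+c_t(y',\bar\pi)\le c_t(y,\pi)+c_t(y',\pi')+2h_t(y-y'). \tag{2.3}$$
Given $w,w'$, write $\bar w=(w+w')/2$, $a=(w-w')/2$ and $e=(y-y')/2$. Since $h_t(v+a)+h_t(v-a)\le2h_t(v)+2|a|^2$,
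$$\begin{aligned}f_{\bar\pi}(w)+f_{\bar\pi}(w')&\le f_\pi(\bar w)+f_{\pi'}(\bar w)+2|a|^2\\&\le c_t(y,\pi)+c_t(y',\pi')+2|\bar w-y|^2+2|\bar w-y'|^2+2|a|^2 .\end{aligned}$$
Subtract $2|w-y|^2+2|w'-y'|^2$ from both sides. By the parallelogram law, the quadratic terms on the right add up to
$$2|a|^2+4|e|^2-4|a-e|^2=8|e|^2-2|a-2e|^2\le2|y-y'|^2 .$$
Taking suprema over $w,w'$ gives (2.3) with error $2|y-y'|^2$. It also holds with error $2t^2$, because $0\le c_t\le t^2$. This proves the claim.

Finally, let $(\pi_y)$ and $(\pi'_{y'})$ be optimal for $T(\mu,\lambda)$ and $T(\nu,\lambda')$. Let $\gamma$ be an optimal coupling for $W_p(\mu,\nu)$. The measures $\bar\pi_{yy'}=(\pi_y+\pi'_{y'})/2$ have $\gamma$-average $\bar\lambda$. Averaging them conditionally on $y$, or on $y'$, and using the convexity of $c$, we obtain
$$T(\mu,\bar\lambda)+T(\nu,\bar\lambda)\le\sum_{y,y'}\gamma(y,y')\big[c(y,\bar\pi_{yy'})+c(y',\bar\pi_{yy'})\big].$$
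Now integrate (2.3) against $\omega$ and $\gamma$, and use (2.1). ∎

**Remark 2.3.** For $p=2$ one has $c(y,\pi)=\int|z-y|^2d\pi+|y-\int z\,d\pi|^2$. The second term is essential. Without it, point masses at $y,y',z,z'$ would give the error $\langle y-y',z-z'\rangle$ in (2.2), which is of first order in $|y-y'|$.

### 2.2 Random projections

Let $d'$ be the least perfect square that is at least $20\log(4s^2)$, and let $J=\lceil Cd^4\log(ns)\rceil$ with $C$ large. Let $G_1,\dots,G_J$ be $d'\times d$ matrices whose entries are independent and uniform in $\{\pm1/\sqrt{d'}\}$. On $J$-tuples of measures on $\mathbb R^{d'}$ we use the metric
$$\widetilde W\big((\lambda_i),(\lambda'_i)\big)=\big(\operatorname{avg}_iW_p^p(\lambda_i,\lambda_i')\big)^{1/p}.$$
Inside $\widetilde W$, a cloud $\mu$ stands for the tuple of push-forwards $(G_i\mu)_i$.

**Lemma 2.4.** *Fix $\mathcal P$ and a query $\nu$. With probability at least $19/20$, every difference $v$ of two points occurring in $\mathcal P\cup\{\nu\}$ satisfies $\operatorname{avg}_i|G_iv|^4\le16|v|^4$, and*
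$$\tfrac14W_p\le\widetilde W\le2W_p\quad\text{on }\mathcal P\cup\{\nu\}.$$

*Proof.* For a unit vector $v$ we have $\mathbb E|G_iv|^4\le3$ and $|G_iv|^4\le d^2$. Hoeffding's inequality and a union bound give the first statement. It implies $\operatorname{avg}_i|G_iv|^p\le2^p|v|^p$, and hence $\widetilde W\le2W_p$.

By [1], $\mathbb P(|G_iv|<|v|/2)\le e^{-d'/20}$. Fix two clouds. With probability at least $3/4$, the matrix $G_i$ contracts none of the $s^2$ differences between them by more than a factor two. Except with probability $e^{-J/8}$, this holds for at least half of the indices $i$, and then $\widetilde W^p\ge\frac12(W_p/2)^p$. A union bound over pairs of clouds finishes the proof. ∎

### 2.3 Codes around a reference cloud

Set $\tau=1/64$. Choose a rational $\tau_1\in(0,\tau/(36C_p)]$ depending only on $p$, and let $\Lambda=16s^2/\tau_1$. For $0\le t\le\lceil\log_2\Lambda\rceil$, take the points of the grid $(\tau_12^t/\sqrt{d'})\mathbb Z^{d'}$ that have norm at most $2^{t+1}$. Let $\mathcal N$ be the union of these sets.

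Every $v$ with $|v|\le\Lambda$ lies within $\tau_1\max\{1,|v|\}$ of $\mathcal N$. A volume comparison bounds each of the sets by $(C/\tau_1)^{d'}$, so $|\mathcal N|\le s^C$. Write $\langle\xi\rangle=1+\lfloor|\xi|^p\rfloor$.

Fix a reference cloud $\sigma=\{x_1,\dots,x_s\}$ and a radius $r>0$. A *displacement plan* is a family $\rho=(\rho_{ij})_{i\le J,\,j\le s}$ of probability vectors on $\mathcal N$ with
$$\operatorname{avg}_{ij}\sum_\xi\langle\xi\rangle\rho_{ij}(\xi)\le100 .$$

Let $\Sigma=[J]\times[s]\times(\mathcal N\cup\{*\})$ and $m=|\Sigma|$. A plan defines a probability vector $g$ on $\Sigma$ by
$$g(i,j,\xi)=\frac{\langle\xi\rangle\rho_{ij}(\xi)}{100Js},$$
with the remaining mass spread evenly over the letters $(i,j,*)$. The *code* of the plan is $u=(g+\mathrm{unif})/2$, where $\mathrm{unif}$ is uniform on $\Sigma$.

The map $\rho\mapsto u$ is affine and injective, so the codes form a polytope $U$. Define a decoder $D=(D_i)_i$ and a loss $\Phi$ by
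$$D_i(u)=\operatorname{avg}_j\sum_\xi\rho_{ij}(\xi)\,\delta_{G_ix_j+r\xi},\qquad \Phi(\mu,u)=r^{-p}\operatorname{avg}_iT(G_i\mu,D_i(u)).$$

**Proposition 2.5.** *There is $L=O(\log s)$ such that the following hold for all clouds $\mu,\nu$ and all $u,u'\in U$.*

1. *All entries of $u$ are at least $1/(2m)$, and $\mathrm{KL}(u\|\mathrm{unif})\le L$.*
2. *$\widetilde W(\mu,D(u'))\le r\,\Phi(\mu,u)^{1/p}+r\,(400\|u-u'\|_1)^{1/p}$.*
3. *The function $\Phi(\mu,\cdot)$ is convex, and with $\bar u=(u+u')/2$,*
$$\Phi(\mu,\bar u)+\Phi(\nu,\bar u)\le\Phi(\mu,u)+\Phi(\nu,u')+2C_p\big(\widetilde W(\mu,\nu)/r\big)^p .$$
4. *On the event of Lemma 2.4, if $\sigma\in\mathcal P$ and the query satisfies $W_p(\nu,\sigma)\le2r$, then $\Phi(\nu,u^*)\le\tau^p$ for some $u^*\in U$.*

*Proof.* Part 1 follows from $m\,u(a)\le(|\mathcal N|+1)\max_\xi\langle\xi\rangle\le s^C$. This bound does not involve $J$.

For part 2, couple $\rho_{ij}$ and $\rho'_{ij}$ by leaving their common mass in place. On the rest use $|\xi-\xi'|^p\le2(|\xi|^p+|\xi'|^p)$. This gives
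$$\widetilde W(D(u),D(u'))^p\le2r^p\operatorname{avg}_{ij}\sum_\xi|\xi|^p\,|\rho_{ij}(\xi)-\rho'_{ij}(\xi)|\le400r^p\|u-u'\|_1 .$$
Combine this with $W_p^p\le T$ and the triangle inequality. Part 3 follows from Proposition 2.2, since $D$ is affine.

For part 4, order the points $y_j$ of $\nu$ by an optimal matching with $\sigma$. Put $v_j=(y_j-x_j)/r$ and $v_{ij}=G_iv_j$. Then $|v_j|\le2s$ and $\operatorname{avg}_{ij}|v_{ij}|^p\le16$.

Let $\xi_{ij}$ be a nearest point of $\mathcal N$ to $v_{ij}$ if $|v_{ij}|\le\Lambda$, and let $\xi_{ij}=0$ otherwise. Since $|\xi_{ij}|\le2\max\{1,|v_{ij}|\}$, we have $\operatorname{avg}\langle\xi_{ij}\rangle\le69$. The point masses at the $\xi_{ij}$ therefore form a plan, whose code we call $u^*$. The fourth moment bound controls the truncated vectors, and we get
$$\operatorname{avg}_{ij}|v_{ij}-\xi_{ij}|^p\le17\tau_1^p+16(2s)^4\Lambda^{p-4}\le18\tau_1^p .$$
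Hence $\Phi(\nu,u^*)\le36C_p\tau_1^p\le\tau^p$. ∎

### 2.4 Stability of regularized codes

**Lemma 2.6.** *Let $\beta,\zeta\in(0,1]$ and $\eta=\zeta^2/(16m)$, and let $Q$ be a positive probability vector on $\Sigma$. Suppose that $2C_p(\widetilde W(\mu,\nu)/r)^p\le\zeta$. Let $u$ and $u'$ minimize*
$$\Phi(\mu,\cdot)+\beta\,\mathrm{KL}(\cdot\|Q)\qquad\text{and}\qquad\Phi(\nu,\cdot)+\beta\,\mathrm{KL}(\cdot\|Q)$$
*over $U$, respectively, up to an additive error $\eta$. Then $\mathrm{KL}(u'\|u)\le3\zeta/\beta$.*

*Proof.* Let $t=\zeta/(4m)$, and set $u_t=(1-t)u+tu'$ and $u'_t=(1-t)u'+tu$. These equal $(1-2t)u+2t\bar u$ and $(1-2t)u'+2t\bar u$. Proposition 2.5(3) gives
$$\Phi(\mu,u_t)+\Phi(\nu,u'_t)\le\Phi(\mu,u)+\Phi(\nu,u')+2t\zeta .$$
For the entropy terms we use convexity at $u_t'$ and the identity
$$\mathrm{KL}(u_t\|Q)=(1-t)\big[\mathrm{KL}(u\|Q)-\mathrm{KL}(u\|u_t)\big]+t\big[\mathrm{KL}(u'\|Q)-\mathrm{KL}(u'\|u_t)\big].$$
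Comparing $u,u'$ with the competitors $u_t,u'_t$ yields $\beta t\,\mathrm{KL}(u'\|u_t)\le2t\zeta+2\eta$. Since $u_t\le(1+2mt)u$,
$$\mathrm{KL}(u'\|u)\le\frac{2\zeta+2\eta/t}{\beta}+2mt\le\frac{3\zeta}\beta. \qquad∎$$

## 3 The search tree

### 3.1 Definition and main result

Fix a rational $\varepsilon\in(0,1/2]$ and set
$$R=\Big\lceil\frac{4+\log(1+1/\varepsilon)}{\varepsilon}\Big\rceil,\qquad K=\lceil\log_2L\rceil,\qquad \ell=4R\Big(\frac{400}{\tau^2}\Big)^2,$$
$$\zeta=\frac{\varepsilon\tau^2}{7(K+\ell)},\qquad \eta=\frac{\zeta^2}{16m},\qquad\kappa_0=\Big(\frac{8C_p}{\zeta}\Big)^{1/p}.$$
Thus $2/\tau\le\kappa_0=O((\log\log s)^{1/p})$. Let $\ell_0=\ell$ and $\ell_k=1$ for $k\ge1$, and put
$$R_k=2^kR,\qquad\beta_k=\frac{3\zeta\ell_k}{\varepsilon R_k}\le1 .$$

Draw a uniformly shifted grid in $\mathbb R^d$ with side length $20sd\delta$. Two clouds are in the same *bucket* if they occupy the same multiset of cells. Each bucket has $W_p$-diameter at most $r_0=20sd^2\delta$.

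**Definition 3.1 (Search tree of a bucket).** The state of a node consists of a set $\mathcal A\subset\mathcal P$, a probability vector $\theta$ on $\mathcal A$, and a radius $r$. At the root, $\mathcal A$ is the set of data clouds in the bucket, $\theta$ is uniform, and $r=r_0$. A node is a leaf if $r\le\kappa_0\delta$ or $\mathcal A$ is empty. A leaf reports a member of $\mathcal A$ if there is one.

*Codes.* At any other node, use the construction of Section 2.3 with radius $r$ and with the first member $\sigma$ of $\mathcal A$ as reference. Set $Q_{K+1}=\mathrm{unif}$. For $k=K,\dots,0$ in turn, and for any cloud $\mu$, let $u_k^\mu$ be a deterministically chosen $\eta$-minimizer over $U$ of
$$\Phi(\mu,\cdot)+\beta_k\,\mathrm{KL}(\cdot\|Q_{k+1}),$$
and set
$$P_k^\mu=(u_k^\mu)^{\otimes\ell_k},\qquad Q_k=\sum_{\mu\in\mathcal A}\theta(\mu)P_k^\mu .$$
For a word $a\in\Sigma^\ell$, let $v(a)$ be the average over $j\le\ell$ of the conditional law, under $Q_0$, of the $j$-th letter given $a_1,\dots,a_{j-1}$. Each of these laws is a mixture of the $u_0^\mu$, so $v(a)\in U$.

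*Children.* Put $Q_{-1}=Q_0$. For each $k\in\{-1,\dots,K\}$ the node draws fresh clocks, which rank the support of $Q_k$ as in Proposition 1.2. The children are indexed by messages $(k,i)$. Let $a$ be the element of rank $i$ for $Q_k$.

- If $k\ge0$, the child is an *update*. It replaces $\theta(\mu)$ by $\theta(\mu)P_k^\mu(a)/Q_k(a)$.
- If $k=-1$, the child is a *descent*. It replaces $\mathcal A$ by $\{\mu\in\mathcal A:\widetilde W(\mu,D(v(a)))\le4\tau r\}$, conditions $\theta$ on this set, and halves $r$.

*Query.* A query $\nu$ computes $I_k=\mathrm{KL}(P_k^\nu\|Q_k)$ for $0\le k\le K$. If $I_k\ge R_k$ for some $k$, it takes the least such $k$ and the target law $P_k^\nu$. Otherwise it takes $k=-1$ and the target law $Q_0(\cdot\mid\mathcal G)$, where
$$\mathcal G=\{a\in\Sigma^\ell:\mathrm{KL}(u_0^\nu\|v(a))\le2R/\ell\}.$$
It samples the target law with the clocks and moves to the corresponding child. For this it needs only the clocks and the *label* $(\sigma,r,Q_0,\dots,Q_K)$.

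**Theorem 3.2.** *For every $p\in(1,2]$ and $\varepsilon>0$, the near neighbor problem for $W_p$ can be solved with approximation factor $C_{p,\varepsilon}(\log\log s)^{1/p}$*

1. *by a decision-tree scheme of size $(nsd)^{O(1)}$ and cost $\mathrm{poly}$;*
2. *by a data structure with space $n^{1+\varepsilon}\,\mathrm{poly}$, preprocessing time $n^{2+\varepsilon}\,\mathrm{poly}$ and query time $\mathrm{poly}$.*

### 3.2 Descents and updates

Fix $\nu$ and $\mu^*\in\mathcal P$ with $W_p(\nu,\mu^*)\le\delta$. An optimal matching between them has total $\ell_1$-length at most $s\sqrt d\,\delta$. They therefore share a bucket with probability at least $19/20$.

In this subsection we fix a grid for which they do, and projections for which the conclusion of Lemma 2.4 holds. Only the clocks remain random. At every internal node $r>\kappa_0\delta$, so
$$\widetilde W(\nu,\mu^*)\le2\delta\le\tau r,\qquad 2C_p\big(\widetilde W(\nu,\mu^*)/r\big)^p\le\zeta. \tag{3.1}$$

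**Lemma 3.3 (Descents).** *Whenever the query chooses a descent, $\log(1/Q_0(\mathcal G))\le2R+2$. At every node that it visits, $\mu^*\in\mathcal A$ and the $W_p$-diameter of $\mathcal A$ is at most $r$.*

*Proof.* At a descent, $I_k<R_k$ for all $k$. The chain rule and the convexity of relative entropy give
$$R>I_0\ge\ell\;\mathbb E_{a\sim P_0^\nu}\mathrm{KL}(u_0^\nu\|v(a)).$$
Thus $P_0^\nu(\mathcal G)\ge1/2$. By data processing, $I_0\ge\frac12\log(1/Q_0(\mathcal G))-\log2$, which proves the first statement.

The second statement holds at the root, and updates do not affect it. Suppose that it holds just before a descent. Then $W_p(\nu,\sigma)\le2r$, and Proposition 2.5(4) provides a code $u^*$. Write $u^\nu_{K+1}=u^*$. Since $L\le R_{K+1}$, we have $\mathrm{KL}(u^\nu_{k+1}\|Q_{k+1})\le R_{k+1}$ for all $0\le k\le K$.

Using $u^\nu_{k+1}$ as a competitor for $u^\nu_k$ gives
$$\Phi(\nu,u_k^\nu)\le\Phi(\nu,u_{k+1}^\nu)+\beta_kR_{k+1}+\eta\le\Phi(\nu,u_{k+1}^\nu)+\frac{7\zeta\ell_k}\varepsilon .$$
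Summing over $k$ yields $\Phi(\nu,u_0^\nu)\le\tau^p+\tau^2\le2\tau^p$.

For $a\in\mathcal G$, Pinsker's inequality gives $\|u_0^\nu-v(a)\|_1\le\tau^2/400$. By Proposition 2.5(2), $\widetilde W(\nu,D(v(a)))\le3\tau r$. Together with (3.1), this shows that $\mu^*$ belongs to the new set. That set has $\widetilde W$-diameter at most $8\tau r$, and hence $W_p$-diameter at most $32\tau r=r/2$. ∎

Assign to the message $(k,i)$ the length
$$\operatorname{len}(k,i)=(1+\varepsilon)\log i+(k+3)\log2+\log(1+1/\varepsilon).$$
Every length exceeds one, and
$$\sum_{k\ge-1}\sum_{i\ge1}e^{-\operatorname{len}(k,i)}\le\tfrac12. \tag{3.2}$$

**Lemma 3.4 (Total length).** *If the bucket contains $n_0$ data clouds, the expected total length of the query's messages is at most*
$$E_0=\frac{1+2\varepsilon}{1-\varepsilon}\log n_0+5R\,\lceil\log_2(20sd^2)\rceil .$$

*Proof.* Condition on the path up to a node. This determines $k$ and the target law, and the clocks of the node are independent of it. If the target law has relative entropy $I$ with respect to $Q_k$, Proposition 1.2 bounds the expected length of the next message by
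$$(1+\varepsilon)I+(k+5)\log2+\log(1+1/\varepsilon).$$
For a descent this is at most $5R$, by Lemma 3.3, and there are at most $\lceil\log_2(20sd^2)\rceil$ descents. For an update it is at most $(1+\varepsilon)I_k+\varepsilon R_k\le(1+2\varepsilon)I_k$.

By Lemma 2.6 and (3.1),
$$\mathrm{KL}(P_k^\nu\|P_k^{\mu^*})\le3\zeta\ell_k/\beta_k=\varepsilon R_k .$$
At an update, the conditional expected increase of $\log\theta(\mu^*)$ is therefore
$$\mathbb E_{a\sim P_k^\nu}\log\frac{P_k^{\mu^*}(a)}{Q_k(a)}=I_k-\mathrm{KL}(P_k^\nu\|P_k^{\mu^*})\ge(1-\varepsilon)I_k .$$
A descent does not decrease $\log\theta(\mu^*)$. This quantity starts at $-\log n_0$ and never exceeds zero. Over any fixed number of steps, the expected sum of the $I_k$ used in updates is thus at most $\log n_0/(1-\varepsilon)$. Monotone convergence finishes the proof. ∎

### 3.3 Proof of Theorem 3.2

For $t>1$, keep only the nodes reached by messages of total length at most $tE_0$. By (3.2), their number is at most
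$$e^{tE_0}\sum_{j\ge0}2^{-j}=2e^{tE_0},$$
and their depth is at most $tE_0$. By Lemma 3.4 and Markov's inequality, the query reaches a retained leaf with probability at least $1-1/t$. By Lemma 3.3, the reported cloud is then within $(\kappa_0+1)\delta$ of $\nu$.

The bucket of the query is found by binary search in the lexicographic list of nonempty buckets. Appendix B shows that each code can be computed in time $\mathrm{poly}$, and that each label has $\mathrm{poly}$ bits. Note that $m^\ell\le\mathrm{poly}$, because $\ell$ is a constant.

For part 1, take $\varepsilon=1/2$ and $t=10$. Replace each node by a binary tree that reads the bits of the message, with arbitrary answers in place of discarded children. Each binary test is described by the label of the node, the position of the node, and the index of the bit. The grid, the projections and the clocks form the shared randomness. The size is $(nsd)^{O(1)}$, the cost is $\mathrm{poly}$, and the failure probability is at most $\frac1{20}+\frac1{20}+\frac1{10}$.

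For part 2, take $t=1+\varepsilon$ and build $\lceil4/\varepsilon\rceil$ trees for each bucket, with independent clocks. The query runs all of them and returns the closest reported cloud. Given a good grid and good projections, all trees fail with probability less than $1/10$.

Each tree has $n_0^{1+O(\varepsilon)}\,\mathrm{poly}$ nodes. A node stores its label, its clocks and pointers to its children. The set $\mathcal A$ and the vector $\theta$ are needed only during preprocessing, which takes time $n_0\,\mathrm{poly}$ per node. Summing over buckets and rescaling $\varepsilon$ completes the proof. ∎

## 4 A matching lower bound

The main result of this section is Theorem 4.4. We first construct the hard metric and place it in Wasserstein space.

Let $M$ be the set of functions $\mathbb F_2^q\setminus\{0\}\to\{0,1\}$. Define the *subspace agreement metric*
$$d_M(x,y)=\min\{\operatorname{codim}V:\ V\subset\mathbb F_2^q\text{ a linear subspace},\ x=y\text{ on }V\setminus\{0\}\}.$$

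**Lemma 4.1.** *The function $d_M$ is the shortest-path metric of a connected graph on $M$. For large $q$, any fixed $y$ and uniform $X$ satisfy $\mathbb P(d_M(X,y)<q/2)\le1/4$.*

*Proof.* Codimension is subadditive under intersection, so $d_M$ is a metric. Join two elements when their distance is one.

Suppose that $x=y$ on an intersection $H_1\cap\dots\cap H_t$ of hyperplanes. Let $z_i$ equal $x$ on $H_1\cap\dots\cap H_i$ and $y$ elsewhere. Then $z_0=x$ and $z_t=y$, and $z_{i-1}=z_i$ on $H_i$. This proves the first statement.

There are at most $2^{q^2}$ subspaces. Agreement on a given subspace of dimension above $q/2$ has probability at most $2^{1-2^{q/2}}$. A union bound gives the second statement. ∎

Fix integers $k\ge1$ and $1\le c\le q$. Give $\Omega=M^k$ the metric $d_\Omega(x,y)=\sum_jd_M(x_j,y_j)$, and write $|A|$ for the uniform probability of $A\subset\Omega$.

A *noisy copy* $Y$ of $x\in\Omega$ is formed as follows. For each $j$, choose an independent uniform subspace $V_j$ of codimension $c$. Keep $x_j$ on $V_j$, and resample all its other bits. Then $d_\Omega(x,Y)\le kc$. Let $\Pi(x,A)$ be the probability that $Y\in A$.

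**Lemma 4.2.** *For $X$ uniform on $\Omega$, every nonempty $A\subset\Omega$ and every $\lambda>1$,*
$$\mathbb E\big[\Pi(X,A)\,\mathbf 1\{\Pi(X,A)>\lambda|A|\}\big]\le|A|\,\frac{2^{-c}\log(1/|A|)+1}{\log\lambda}.$$

*Proof.* The function $g=\Pi(\cdot,A)/|A|$ is the density of $X$ given that its noisy copy lies in $A$. By symmetry, it is also the density of a noisy copy of a uniform element $Y'$ of $A$.

We use the argument for Shearer's inequality [10]. Order the bit positions and put $\Delta_e=\log2-H(Y'_e\mid Y'_{<e})\ge0$. Then $\sum_e\Delta_e=\log(1/|A|)$. Given the set $F$ of kept positions, the noisy copy has relative entropy
$$\sum_{e\in F}\big(\log2-H(Y'_e\mid Y'_{e'}:e'\in F,\ e'<e)\big)\le\sum_{e\in F}\Delta_e$$
with respect to the uniform law.

Each position is kept with probability $(2^{q-c}-1)/(2^q-1)\le2^{-c}$. By convexity, $\mathbb E[g\log g]\le2^{-c}\log(1/|A|)$. Since $g\log g\ge-1$, we have $\mathbb E[g\,\mathbf 1\{g>\lambda\}]\log\lambda\le\mathbb E[g\log g]+1$, and the claim follows. ∎

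The next lemma adapts the construction of [5], which draws the edges of a graph as finely sampled curves with one gap each.

**Lemma 4.3.** *There is $C_*=C_*(p)$ with the following property. Let $N=k\cdot\#M$ and $s\ge N^{C_*}$. There are $g>0$ and a map $\Psi$ from $\Omega$ to clouds in $\mathbb Z^3$, with coordinates of $O(\log s)$ bits, such that*
$$g^p\,d_\Omega(x,y)\le s\,W_p^p(\Psi x,\Psi y)\le5g^p\,d_\Omega(x,y).$$

*Proof.* Take $k$ disjoint copies of the graph on $M$. Place their vertices at the points $(i,i^2,i^3)$, $1\le i\le N$, and draw the edges as segments. No four vertices are coplanar, so edges meet only at common endpoints.

Cut each edge at its midpoint into two closed half-edges. Half-edges that belong to different vertices are either the halves of one edge or disjoint. In the latter case their distance is attained as a point–point, point–line or line–line distance. Its square is then a positive rational with denominator $N^{O(1)}$, so the distance is at least $N^{-C_0}$ for an absolute constant $C_0$.

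Scale the drawing by $Z=N^{C_1}$ and put $g=ZN^{-C_0-1}$. Since $p>1$, we can choose the integer $C_1=C_1(p)$ so that
$$g\ge4N^3,\qquad Z(2N^3)^p\le g^p .$$
Divide each edge into $Z$ equal steps. The division points are integral, and each step has length at most $2N^3$. Delete the points at distance less than $g/2$ from the midpoint of their edge, and call the remaining points the background.

The cloud $\Psi x$ consists of the background and one extra point at the vertex $x_j$ of copy $j$, for each $j$. We add copies of a fixed background point to reach size $s$. This is possible with $C_*=C_1+4$.

For the upper bound, follow a shortest path from $x_j$ to $y_j$ in each copy. Move the extra point, and each intermediate background point, one position forward. Each edge costs at most $Z(2N^3)^p+(2g)^p\le5g^p$.

For the lower bound, let $\varphi=g^pd_M(x_j,v)$ on the background points of the half-edges at vertex $v$ of copy $j$. Points on opposite halves of one edge are at least $g$ apart, and their values differ by at most $g^p$. Points on disjoint half-edges are at least $Ng$ apart, and their values differ by at most $Ng^p$. Thus $|\varphi(z)-\varphi(z')|\le|z-z'|^p$ for all background points. Every matching therefore costs at least
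$$\sum_{z\in\Psi y}\varphi(z)-\sum_{z\in\Psi x}\varphi(z)=g^pd_\Omega(x,y). \qquad∎$$

**Theorem 4.4.** *Let $1<p\le2$. There are $\alpha,c_0>0$, depending only on $p$, such that the following holds. Fix $\rho\ge1$ and $\gamma\in(0,1)$, let $s$ be sufficiently large, and let $s\le n\le\exp(s^\alpha)$. Suppose that a decision-tree scheme of size $n^\rho$ and cost $n^{1-\gamma}$ solves the $\kappa$-approximate near neighbor problem for $W_p$ in $\mathbb R^3$, with $b=O(\log s)$. Then*
$$\kappa\ge c_0\Big(\frac{\log\log s}{\log(2\rho/\gamma)}\Big)^{1/p}.$$

*Proof.* **The instance.** Put $\alpha=1/(3C_*)$, and take $q$ maximal with $\#M\le s^\alpha$. Then $q\ge\log\log s$ for large $s$. Set
$$k=\lceil16\log n\rceil,\qquad c=\big\lceil\log_2\big(100\rho^2/\gamma^2\big)\big\rceil .$$
Lemma 4.3 applies. Let $X_1,\dots,X_n$ be independent and uniform on $\Omega$. Let $I$ be uniform on $[n]$, and let $Y$ be a noisy copy of $X_I$. The data are the clouds $\Psi X_i$, and the query is $\Psi Y$. Choose a power of two $\delta$ with
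$$5kc\,g^p\le s\delta^p<20kc\,g^p .$$

The query is within $\delta$ of $\Psi X_I$. For $i\ne I$, Lemma 4.1 and Hoeffding's inequality give $d_\Omega(X_i,Y)\ge kq/4$, except with probability $e^{-k/8}\le n^{-2}$. If $\kappa^p\le q/(80c)$, then $I$ is the only valid answer with probability at least $1-1/n$.

Fix the shared randomness. It suffices to show that the tree returns $I$ with probability at most $0.49+o(1)$.

**Reduction to a bounded number of rounds.** Write $S=n^\rho$ and $B=\lceil n^{1-\gamma}\rceil$, and order the leaves from left to right. A query ends at or before a given leaf exactly when it does not leave the path to that leaf by a right turn. The set of such $y\in\Omega$ is determined by the labels and turns on this path. These can be written as a word of length at most $B$ over six symbols. All such sets, together with the empty set, therefore lie in a family $\mathcal F$ of at most $8^B$ sets that does not depend on the data.

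Put $\lambda=n^{\gamma/3}$, $f=\lceil\lambda\rceil$ and $t=\lceil3\rho/\gamma\rceil$. Split the leaves into at most $f$ intervals, and repeat for $t$ rounds so that only single leaves remain. This gives nested partitions of $\Omega$, each with at most $S$ cells. A cell and its subdivision are specified by $f+1$ members of $\mathcal F$. We call such a choice a *configuration*.

**Light points.** Say that $x$ is *light* for $A$ if $|A|\ge S^{-2}$ and $\Pi(x,A)\le\lambda|A|$. Every point is light for $\Omega$. By Lemma 4.2, every set $A$ satisfies
$$\mathbb E\big[\Pi(X,A)\,\mathbf 1\{X\text{ not light for }A\}\big]\le\chi|A|+S^{-2},\qquad\chi=\frac{2^{1-c}\log S+1}{\log\lambda}. \tag{4.1}$$

For a configuration with cell $A$ and parts $A'$, define
$$H(x)=\mathbf 1\{x\text{ light for }A\}\sum_{A'}\Pi(x,A')\,\mathbf 1\{x\text{ not light for }A'\}.$$
Then $0\le H\le\lambda|A|$. Put $u=B(f+1)\log8+5$. We apply the exponential Markov inequality, with $e^z\le1+2z$ on $[0,1]$, and a union bound. With probability at least $0.99$ over the data, every configuration satisfies
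$$\frac1n\sum_{i=1}^nH(X_i)\le2\,\mathbb EH(X)+\frac{\lambda|A|u}{n}. \tag{4.2}$$

**Conclusion.** Fix data that satisfy (4.2), and consider one round. The probability that $X_I$ is light for the cell of $Y$ before the round, but not after it, is the sum of the left side of (4.2) over the cells. By (4.1), it is at most
$$2\chi+2/S+\lambda u/n .$$

The probability that $X_I$ is light for the final cell of $Y$, and that this leaf reports $I$, is at most $\sum_A\lambda|A|/n=\lambda/n$. Altogether the tree returns $I$ with probability at most
$$0.01+t\Big(2\chi+\frac2S+\frac{\lambda u}n\Big)+\frac\lambda n .$$
Here $\lambda u/n=O(n^{-\gamma/3})$, and
$$2t\chi\le48\cdot2^{-c}\rho^2/\gamma^2+o(1)\le0.48+o(1).$$
Thus $\kappa^p>q/(80c)$, which proves the theorem. ∎

**Corollary 4.5.** *Let $1<p\le2$, $3\le d\le s$ and $C\log s\le b\le s$. Let $n$ be superpolynomial in $s$ and at most $\exp(s^\alpha)$. For every sufficiently large constant $\rho$ and every $\gamma\in(0,1)$, the best approximation factor of decision-tree schemes of size $n^\rho$ and cost $n^{1-\gamma}$ is $\Theta((\log\log s)^{1/p})$.*

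*Proof.* In this range the scheme of Theorem 3.2(1) has size $n^{O(1)}$ and cost $n^{o(1)}$. Theorem 4.4 applies after appending zero coordinates. ∎

## 5 Additional examples

### 5.1 Earth mover's distance over a finite metric

Take $k$ copies of $M$, with distance $q$ between points in different copies. Represent $x\in\Omega$ by the uniform measure on the points $(j,x_j)$. Since $d_M\le q$, matching across copies never helps, and so $W_1=d_\Omega/k$.

The proof of Theorem 4.4 applies directly. For $\log n\le\#M$, it shows that decision trees of size $n^\rho$ and cost $n^{1-\gamma}$ need the factor $\Omega(\log\log N)$ for $W_1$ over an $N$-point ground metric.

### 5.2 Data structures with few probes

Consider a randomized data structure with $n^\rho$ cells of $w\le n^{1-\gamma}$ bits each, which answers a query with $t$ adaptive probes. It defines a decision tree that reads the bits of the successive addresses, and then those of the answer. Each test is labeled by the cell contents seen so far and a bit position.

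For constant $t$ and $\rho$, this tree has size $n^{O(1)}$ and cost at most $n^{1-\gamma/2}$. The lower bound $\Omega((\log\log s)^{1/p})$ therefore also holds for all polynomial-space data structures with a constant number of probes.

## 6 Conclusion and outlook

Near neighbor search for $W_p$, $1<p\le2$, admits the factor $O((\log\log s)^{1/p})$ in near-linear space. In dimension at least three, no polynomial-size decision tree of cost $n^{1-\gamma}$ improves on this order.

The lower bound does not cover data structures with many probes, and we do not know whether $n^\varepsilon$ probes allow a constant factor. The optimal order is also not determined here for $p>2$, or for clouds in the plane. Finally, the polynomials in Theorem 3.2 have very large degree, and preprocessing is essentially quadratic in $n$. A practical method would have to improve both.

## Appendix A. Proof of Proposition 1.2

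The variables $Z_a/P(a)$ are independent exponentials with rates $P(a)$. Hence $\hat a$ has law $P$, and their minimum is a standard exponential that is independent of $\hat a$.

Condition on $\hat a=a$ and on the minimum being $t$. The variables $Z_{a'}-tP(a')$, $a'\ne a$, are then independent standard exponentials. Thus $a'$ is ranked before $a$ with probability at most $tQ(a')P(a)/Q(a)$. Summing over $a'$ and averaging over $t$ gives
$$\mathbb E[\operatorname{rank}(\hat a)\mid\hat a=a]\le1+P(a)/Q(a).$$
Two applications of Jensen's inequality now yield
$$\mathbb E\log\operatorname{rank}(\hat a)\le \mathrm{KL}(P\|Q)+\mathbb E_P\log(1+Q/P)\le \mathrm{KL}(P\|Q)+\log2. \qquad∎$$

## Appendix B. Computing the codes

We use the following consequence of the ellipsoid method [13]. Suppose that a convex function on a rational polytope is $2^B$-Lipschitz and can be evaluated to any number of bits in polynomial time. Then an $\eta$-minimizer can be found in time polynomial in the description of the polytope, $B$ and $\log(1/\eta)$.

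To compute $u_k^\mu$, introduce for each projection $i$ a transport plan between the $s$ points of $G_i\mu$ and the pairs $(j,\xi)$. Each point and each index $j$ carries mass $1/s$. Together with the budget constraint of Section 2.3, these conditions define a rational polytope of size $\mathrm{poly}$.

The objective is convex in these variables. It is $2^{\mathrm{poly}}$-Lipschitz, since all distances are at most $2^{\mathrm{poly}}r$ and all entries of $u$ and $Q_{k+1}$ are at least $1/(2m)$.

For $p=2$ the objective is explicit, by Remark 2.3. For $p<2$, the function $h_t-|\cdot|^2$ is concave. Each $c_t$ is therefore the maximum of a concave function over the ball $|w-y|\le t$, and the ellipsoid method evaluates it as well. The series defining $c$ has geometric tails, because $c_t\le\min\{t^2,\,2\int|z-y|^2d\pi\}$.

After solving to accuracy $\eta/2$, round each $\rho_{ij}(\xi)$ with $\xi\neq0$ down to a multiple of $2^{-B'}$, and move the removed mass to $\xi=0$. This preserves the constraints. For a suitable $B'=\mathrm{poly}$, the same at all nodes, it changes the objective by at most $\eta/2$.

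All codes then have a common denominator of $\mathrm{poly}$ bits. At depth $j$, the weight $\theta(\mu)$ is proportional to a product of at most $\ell j$ entries of codes. Hence every $Q_k$ in the truncated tree is a rational vector of $\mathrm{poly}$ bits. The sets used in descents are computed by solving ordinary transport problems.

## References

1. D. Achlioptas, Database-friendly random projections: Johnson–Lindenstrauss with binary coins, *J. Comput. System Sci.* 66 (2003).
2. A. Andoni, D. Croitoru, M. Pătraşcu, Hardness of nearest neighbor under L-infinity, *FOCS* (2008).
3. A. Andoni, P. Indyk, R. Krauthgamer, Earth mover distance over high-dimensional spaces, *SODA* (2008).
4. A. Andoni, A. Naor, O. Neiman, Impossibility of sketching of the 3D transportation metric with quadratic cost, *ICALP* (2016).
5. A. Andoni, A. Naor, O. Neiman, Snowflake universality of Wasserstein spaces, *Ann. Sci. Éc. Norm. Supér.* 51 (2018), arXiv:1509.08677.
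6. A. Andoni, A. Naor, A. Nikolov, I. Razenshteyn, E. Waingarten, Data-dependent hashing via nonlinear spectral gaps, *STOC* (2018).
7. A. Backurs, Y. Dong, P. Indyk, I. Razenshteyn, T. Wagner, Scalable nearest neighbor search for optimal transport, *ICML* (2020), arXiv:1910.04126.
8. Y. Bartal, L.-A. Gottlieb, Approximate nearest neighbor search for $\ell_p$-spaces ($2<p<\infty$) via embeddings, *Theoret. Comput. Sci.* 757 (2019).
9. R. Blahut, Computation of channel capacity and rate-distortion functions, *IEEE Trans. Inform. Theory* 18 (1972).
10. F. Chung, R. Graham, P. Frankl, J. Shearer, Some intersection theorems for ordered sets and graphs, *J. Combin. Theory Ser. A* 43 (1986).
11. M. Cuturi, Sinkhorn distances: lightspeed computation of optimal transport, *NeurIPS* (2013).
12. N. Gozlan, C. Roberto, P.-M. Samson, P. Tetali, Kantorovich duality for general transport costs and applications, *J. Funct. Anal.* 273 (2017).
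13. M. Grötschel, L. Lovász, A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer (1988).
14. S. Har-Peled, P. Indyk, R. Motwani, Approximate nearest neighbor: towards removing the curse of dimensionality, *Theory Comput.* 8 (2012).
15. P. Indyk, On approximate nearest neighbors under $\ell_\infty$ norm, *J. Comput. System Sci.* 63 (2001).
16. R. Jayaram, E. Waingarten, T. Zhang, Data-dependent LSH for the Earth Mover's Distance, *STOC* (2024), arXiv:2403.05041.
17. M. Kapralov, R. Panigrahy, NNS lower bounds via metric expansion for $\ell_\infty$ and EMD, *ICALP* (2012).
18. R. Krauthgamer, N. Petruschka, S. Sapir, The power of recursive embeddings for $\ell_p$ metrics, arXiv:2503.18508 (2025).
19. M. Kusner, Y. Sun, N. Kolkin, K. Weinberger, From word embeddings to document distances, *ICML* (2015).
20. J.-M. Lasry, P.-L. Lions, A remark on regularization in Hilbert spaces, *Israel J. Math.* 55 (1986).
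21. C. T. Li, V. Anantharam, A unified framework for one-shot achievability via the Poisson matching lemma, *IEEE Trans. Inform. Theory* 67 (2021).
22. C. T. Li, A. El Gamal, Strong functional representation lemma and applications to coding theorems, *IEEE Trans. Inform. Theory* 64 (2018).
23. R. Panigrahy, K. Talwar, U. Wieder, Lower bounds on near neighbor search via metric expansion, *FOCS* (2010).
24. W. Wang, D. Slepčev, S. Basu, J. Ozolek, G. Rohde, A linear optimal transportation framework for quantifying and visualizing variations in sets of images, *Int. J. Comput. Vis.* 101 (2013).
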